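# Optimal Conditional Planning in Chain Graphical Models Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert, a sensor or an expensive classifier can often be consulted only a fixed number of times, and each query should be chosen in light of the earlier answers. Chain graphical models have been regarded as the case where this can be done optimally and efficiently, using the VoIDP algorithm of Krause and Guestrin. For smoothing, VoIDP divides the remaining budget between the two sides of each observation, and never revises the division. We ask what is gained by revising it, and at what computational price.

We show that the gain can be a factor of $\Omega(B/\log^2 B)$ for budget $B$, so the published optimality theorem fails in this setting. We then prove that optimal conditional planning on chains is **PSPACE**-complete, even for binary variables, unit costs, and the number of classification errors as the loss. Hardness also holds for residual entropy and mean-squared error, and at inverse-polynomial accuracy.

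We also give an algorithm with a guarantee against all conditional plans. For arbitrary convex local rewards on a chain of length $n$, it obtains a $1-\varepsilon$ fraction of the best value of information possible with $B$ observations. It makes at most $2B$ observations in expectation and $O(B\log n\log(e/\varepsilon))$ in the worst case. Its running time matches that of VoIDP up to a logarithmic factor.

## 1. Introduction

When observations are costly, a decision maker must weigh which of them are worth making (Lindley, 1956; Howard, 1966). As a running example, consider annotating a long video. A Markov chain describes the unknown labels of the frames, and an expert will label any $B$ frames that we request, one at a time and in any order. The other labels are then inferred from all the answers. This is the *smoothing* version of *conditional planning*.

Krause and Guestrin (2005, 2009) developed dynamic programs, called VoIDP, for this problem and its relatives. Theorem 2 of their journal paper states that an optimal conditional plan for smoothing on a chain can be found in polynomial time. Their Corollary 6 shows that planning is $\mathbf{NP^{PP}}$-hard on polytrees. Together, these statements place the boundary of tractability between chains and polytrees.

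VoIDP uses the fact that an observation cuts the chain into two independent parts. It assigns each part a share of the remaining budget and solves the parts separately. A general plan has one more freedom. It can start on the left part, discover that nothing of interest happens there, and spend the savings on the right. In this paper, we determine the consequences of that freedom. Our contributions are as follows:

- We construct four-state chains on which VoIDP loses a factor $\Omega(B/\log^2B)$. It needs a budget of $\Omega(B^2/\log^2 B)$ to catch up.
- We give an efficient algorithm that nearly matches the true optimum, using a logarithmically larger budget.
- We prove that optimal planning is **PSPACE**-complete on binary chains. Unless $\mathbf{PSPACE}=\mathbf{MA}$, optimal plans do not even have polynomial-size circuits.

Our negative results concern smoothing under a hard budget. They do not affect the algorithms of Krause and Guestrin for subset selection, for filtering, or for penalties without a budget.

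## 2. Problem Statement

Let $X_1,\dots,X_n$ be a Markov chain whose variables take at most $d$ values each. It is specified by rational tables $P(X_1)$ and $P(X_{i+1}\mid X_i)$. As in Krause and Guestrin (2009), the tables may depend on $i$.

A *conditional plan* $\pi$ repeatedly observes a variable or stops, depending on the values seen so far and possibly on private randomness. Each variable has a *local reward* $R_j$, which is a function of its posterior marginal. If $\mathcal A$ is the random set observed by $\pi$, the *value of information* of $\pi$ is

$$G(\pi)=\mathbb E\Big[\sum_{j}R_j\big(P(X_j\mid \mathbf x_{\mathcal A})\big)\Big]-\sum_jR_j\big(P(X_j)\big).$$

### 2.1 Optimization Criteria

We assume that each $R_j$ is convex. This covers decision-theoretic value of information, where $R_j$ is the maximum expected utility of an action. For binary variables we single out three *standard losses*. In each case $R_j=-h(p)$, where $p$ is the posterior probability that $X_j=1$.

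**Classification error.** $h(p)=\min\{p,1-p\}$.

**Residual entropy.** $h(p)=-p\log_2p-(1-p)\log_2(1-p)$.

**Mean-squared error.** $h(p)=p(1-p)$.

### 2.2 Cost of Observations

Every variable can be observed at unit cost, and there are no penalties. A plan has *budget* $B$, where $1\le B\le n$, if it makes at most $B$ observations in every outcome. We write $\mathrm{OPT}(B)$ for the largest value of information of such a plan. It is attained by a deterministic plan.

## 3. Decomposing Rewards and Budgets

In this section, we recall why rewards decompose along a chain, and show that budgets do not.

### 3.1 Decomposing Rewards

Add constant variables $X_0$ and $X_{n+1}$. A *segment* $\tau=(a,x_a,b,x_b)$ consists of positions $a<b$ and values for them that have positive joint probability. Its length is $|\tau|=b-a$, and its *interior* consists of the variables strictly between $a$ and $b$. The whole chain is a segment $\tau_0$ of length $n+1$.

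After any sequence of observations, consecutive observed variables delimit segments. Their interiors are independent, with laws $P(\cdot\mid\tau)$. Observing $X_j$ inside $\tau$ replaces $\tau$ by two random segments $\tau_1,\tau_2$, and changes only the rewards inside $\tau$. The expected change in total reward therefore depends only on $\tau$ and $j$. We call it the *gain* $g(\tau,j)$. By Jensen's inequality, $g(\tau,j)\ge0$. By telescoping,

$$G(\pi)=\mathbb E\big[\text{sum of the gains of the observations made by }\pi\big].\tag{1}$$

This is the decomposition of Krause and Guestrin (2009), written in increments. We also use (1) to define the value of a plan confined to one segment.

### 3.2 The Cost of Decomposing Budgets

A *split plan* for $\tau$ with budget $k$ either stops or observes some $X_j$. After seeing its value, it chooses budgets with $k_1+k_2=k-1$ and split plans for $\tau_1,\tau_2$ with these budgets. The best value satisfies $S(\tau,0)=0$ and

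$$S(\tau,k)=\max\Big\{0,\ \max_j\Big(g(\tau,j)+\mathbb E\max_{k_1+k_2=k-1}\big[S(\tau_1,k_1)+S(\tau_2,k_2)\big]\Big)\Big\}.\tag{2}$$

This is the smoothing recursion of VoIDP, with the reward for making no observations subtracted. Thus VoIDP achieves $\mathrm{SPLIT}(B)=S(\tau_0,B)$.

Suppose that the video has many scene changes, a few of which deserve detailed annotation. To locate a change, we must query frames on both sides of it. A split plan must then commit budget to the enclosed segment before it knows whether the change is interesting, and it cannot get that budget back.

**Theorem 1 (Suboptimality of split plans).** *For every $m\ge2$ there is a chain with four states, $2m^5$ variables and decision-theoretic rewards such that*

$$\mathrm{OPT}(B)\ge0.3\,m\quad\text{for }B=m\big(\lceil\log_2(2m^3)\rceil+2\big),$$

*while $\mathrm{SPLIT}(k)\le k/m$ for all $k\le m^2$.*

Hence $\mathrm{OPT}(B)/\mathrm{SPLIT}(B)=\Omega(B/\log^2B)$. Moreover, a split plan needs budget $\Omega(B^2/\log^2B)$ to obtain a constant fraction of $\mathrm{OPT}(B)$. The proofs of our results are given in the Appendix.

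## 4. An Efficient Algorithm for Near-Optimal Conditional Planning

In this section, we modify recursion (2) so that it bounds the value of every plan from above. We then turn its solution into a plan with a hard budget.

### 4.1 Dividing the Budget in Expectation

We give each segment an integer *allowance* $\ell\in\{0,\dots,2B\}$ and a *depth limit* $k\in\{0,\dots,B\}$. The allowances of the two sub-segments need only balance on average. Set $W(\tau,\ell,k)=0$ if $\ell=0$, $k=0$ or $|\tau|=1$. Otherwise, set

$$W(\tau,\ell,k)=\max_j\ \max_{\mathbb E[\ell_1+\ell_2]\le\ell-1}\Big(g(\tau,j)+\mathbb E\big[W(\tau_1,\ell_1,k-1)+W(\tau_2,\ell_2,k-1)\big]\Big).\tag{3}$$

The inner maximum ranges over conditional distributions of $\ell_1,\ell_2\in\{0,\dots,2B\}$ given $X_j$. The expectations are over both $X_j$ and the allowances.

An unlikely but promising answer can now receive a large allowance, paid for by the other answers. The cap of $2B$ and the depth limit keep the value from being concentrated on rare, very long runs.

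**Proposition 2 (Upper bound).** $W(\tau_0,2B,B)\ge\mathrm{OPT}(B)$.

### 4.2 Executing the Plan

Algorithm 1 follows the maximizers of (3). The initial call is on $(\tau_0,2B,B)$.

> **Input:** segment $\tau$, allowance $\ell$, depth limit $k$
>
> 1. If $\ell=0$, $k=0$ or $|\tau|=1$, return.
> 2. Observe the variable $X_j$ that attains the maximum in (3).
> 3. Draw $\ell_1,\ell_2$ from the maximizing distribution, given the observed value.
> 4. Recurse on $(\tau_1,\ell_1,k-1)$ and $(\tau_2,\ell_2,k-1)$, taking the **longer** segment first and breaking ties by a fixed rule.
>
> **Algorithm 1:** Observation selection with allowances.

The order in the last step controls how long an observation can be delayed. Apart from its ancestors, it waits for one completed recursive call each time its ancestry enters a shorter sub-segment. This happens at most $\log_2(n+1)$ times.

**Theorem 3 (Near-optimal conditional planning).** *The table $W$ and its maximizers can be computed with $O(n^3d^2)$ evaluations of local rewards and $O(n^3d^3B^2\log(2dB))$ arithmetic operations. For $0<\varepsilon<1$, let $\pi$ be Algorithm 1, halted once it has made*

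$$B+\big\lceil13\,B\log_2(n+1)\ln(e/\varepsilon)\big\rceil$$

*observations. Then $G(\pi)\ge(1-\varepsilon)\,\mathrm{OPT}(B)$, and $\pi$ makes at most $2B$ observations in expectation.*

The table does not depend on $\varepsilon$. The guarantee needs neither submodularity nor a bound on the rewards.

## 5. Theoretical Limits

One might hope that a more careful dynamic program would find the exact optimum within the original budget. We now rule this out under standard assumptions.

### 5.1 Brief Review of Stochastic Satisfiability

**PSPACE** is the class of problems solvable in polynomial space. It contains $\mathbf{NP^{PP}}$, as well as **BPP** and **MA**, the randomized analogues of **P** and **NP**.

We reduce from a game against nature (Papadimitriou, 1985). Let $\phi$ be a CNF formula with variables $x_1,y_1,\dots,x_m,y_m$ and clauses $C_0,\dots,C_{M-1}$, where $M\ge2$. The variables are set in the order listed. A player chooses each $x_i$, knowing the earlier values. Nature sets each $y_i$ to 1 independently with probability $1/4$. Call $\phi$ a *yes-instance* if some strategy always satisfies it. Call it a *no-instance* if every strategy satisfies it with probability at most $1/2$.

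**Fact 4.** *Distinguishing yes-instances from no-instances is **PSPACE**-hard.*

This is a standard consequence of Shamir's (1992) theorem that every language in **PSPACE** has a public-coin interactive proof with perfect completeness and soundness error at most $1/3$. Replace each fair coin by the parity of enough biased coins that the total variation distance is at most $1/6$ overall. Write the verifier's final test as a CNF formula, whose auxiliary variables the player sets last. Dummy variables make the moves alternate.

### 5.2 Complexity of Conditional Planning in Chains

**Theorem 5 (Hardness of conditional planning for binary chains).** *There is a constant $C$ such that the following promise problem is **PSPACE**-complete for each standard loss. Given a binary chain, a budget $B$ and a rational $\theta$, distinguish*

$$\mathrm{OPT}(B)\ge\theta+n^{-C}\qquad\text{from}\qquad\mathrm{OPT}(B)\le\theta-n^{-C}.$$

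*Hardness holds even when the transition probabilities have polynomially bounded denominators. For classification error and mean-squared error, deciding whether $\mathrm{OPT}(B)\ge\theta$ is **PSPACE**-complete.*

The obstacle extends from computing the optimal value to following an optimal plan, even if we may replan after every observation.

**Corollary 6 (Hardness of representing optimal plans).** *For binary chains and each standard loss:*

1. *$\mathrm{OPT}(B)$ has no fully polynomial approximation scheme unless $\mathbf{PSPACE}=\mathbf P$.*
2. *No randomized polynomial-time algorithm executes an optimal plan unless $\mathbf{PSPACE}=\mathbf{BPP}$.*
3. *If every instance has an optimal plan whose next action is computed from the history by a polynomial-size circuit, then $\mathbf{PSPACE}=\mathbf{MA}$.*

### 5.3 Outline of the Reduction

The reduction faces two difficulties. Independent parts of a chain interact only through the remaining budget, which holds $O(\log n)$ bits. In addition, any variable may be observed at any time, and all variables have the same cost and loss. We separate these difficulties with an intermediate problem.

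An instance of *gated search* has $N$ cells on a line, a budget $B$ and a parameter $0<\delta\le1/4$. Cell $j$ holds a prize $r_j\ge0$ and an independent bit $Z_j$. The bit equals 1 with probability $1/4$ for a *coin* cell, and with probability $\delta$ for a *rare* cell. Opening a cell collects its prize and reveals its bit.

A rare cell may have an adjacent cell as its *parent*, together with a *key* in $\{0,1\}$. Opening such a cell is *legal* only if its parent has been opened and has shown the key. Opening a cell without a parent is always legal. No two cells are parents of each other. We require $B$ *filler* cells with no parent, child or prize. The *value* $V$ is the largest expected prize obtainable with at most $B$ legal openings.

The first step uses deadlines to force the player to set the variables of $\phi$ in order. A random delay then makes the remaining budget point to a random clause.

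**Lemma 7 (Hardness of gated search).** *From $\phi$ one can construct in polynomial time a gated search instance, with $\delta$ left as a parameter, and a positive rational $V^*$. The numbers $N$, $B$ and $V^*$ are polynomially bounded and independent of $\delta$, and $N\ge\max\{m,M\}$. Each prize has the form $v$ or $v/\delta$ for a polynomially bounded integer $v$. For yes-instances $V\ge(1-N\delta)V^*$, and for no-instances $V\le V^*-1/(4M)$.*

The second step builds a chain in which all cells are almost equally informative. Weak correlations between neighbors reproduce the prizes and gates in the first-order term.

**Lemma 8 (Embedding in a binary chain).** *Let $h$ be a standard loss and $c\ge1$ an integer. Define $\delta\in(0,1/4]$ by $c\,h(\delta)=h(1/4)$. Consider a gated search instance with this $\delta$ and total prize $\rho=\sum_jr_j$. There is a fixed polynomial $Q=Q(N,c,\rho)$ such that, for every integer $1/\alpha\ge Q$, some binary chain with $N\le n\le cN$ variables satisfies*

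$$\big|\mathrm{OPT}(B)-B\,h(1/4)-\alpha V\big|\le Q\alpha^2.$$

*Its transition probabilities are multiples of $\alpha^2$, and can be computed efficiently from the prizes.*

## 6. Related Work

### 6.1 Value of Information in Chain Models

The problem, the reward decomposition and recursion (2) are due to Krause and Guestrin (2005, 2009). Chen, Bilgic, Getoor, and Jacobs (2011) developed an efficient approximate method for chain models of video. Ghosh and Ramakrishnan (2017) extended the formulation to dynamic Bayesian networks.

Closest to Section 4 is the work of Cashore, Kumarga, and Frazier (2016). For one-dimensional Markov processes, they solve the problem with a price per sample or a constraint on the *expected* number of samples. For a hard budget, they obtain an upper bound on the value. Recursion (3) constrains the expected number of samples in every recursive call, which allows us to convert the bound into a plan. We know of no earlier hardness result for unit-cost planning on a single chain, nor of an earlier separation between split plans and general plans.

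### 6.2 Stochastic Knapsack and Bandit Problems

Dean, Goemans, and Vondrák (2005, 2008) studied adaptive stochastic packing, and proved **PSPACE**-hardness when sizes and rewards are correlated. Gupta, Krishnaswamy, Molinaro, and Ravi (2011) gave constant-factor approximations for correlated knapsacks and budgeted bandits. They observe that items which are occasionally large and valuable compete for early time slots. Our deadline gadget uses this effect. Their arms do not split when played, whereas segments do.

Anagnostopoulos, Cohen, Leonardi, and Łącki (2019) give guarantees with an enlarged budget for exploring a given graph with random edge costs. Our count of shorter sub-segments is the heavy-path argument of Sleator and Tarjan (1983).

### 6.3 Games Against Nature

Condon, Feigenbaum, Lund, and Shor (1997) proved hardness of approximation for stochastic satisfiability. Papadimitriou, Pollner, Saberi, and Wajc (2021) transferred it to online stochastic matching, with a phase that selects literals followed by a random clause test. Lemma 7 follows the same outline, but must carry out both phases through the budget alone.

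## 7. Conclusions

Conditional independence decomposes the rewards of a chain, but a shared budget couples the parts strongly enough to encode any polynomial-space computation. Fixing the division of the budget can lose almost all of the value of information. Dividing it in expectation recovers almost all of that value, at the price of a logarithmic factor in the worst-case number of observations.

Two questions remain open. We do not know whether a constant fraction of $\mathrm{OPT}(B)$ can be obtained in polynomial time with budget $O(B)$. Our hard chains are also nonstationary, and we do not know the complexity of the stationary case.

## Appendix A

**Proof of Theorem 1.** The chain consists of $m$ independent blocks. Each block has $2m^3$ slots, and each slot has $m$ consecutive variables. In each block a uniformly random slot is the *target*. Independently, the target is *active* with probability $1/m$.

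Variables to the left of the target have state *before*, and those to its right have state *after*. An active target holds independent fair bits. An inactive target holds the state *before*.

This is a Markov chain. Within a block, the state *before* determines the past, and *after* determines the future. A bit identifies its slot as the active target, so the future consists of fresh bits followed by *after*.

Let $R_j=\max\{p,1-p\}$, where $p$ is the posterior probability that $X_j=1$. This is the probability of guessing correctly whether $X_j=1$. An unobserved variable always has $p\le1/2$. The expected total reward is therefore $n$ minus the expected number of unobserved ones. Hence $G(\pi)$ is the expected number of ones observed.

*A good plan.* In each block, locate the target by binary search on the first variables of the slots. One more observation tells whether it is active. If some target is active, observe all of the first active one. This plan has budget $B$ and value at least $(1-1/e)m/2\ge0.3m$.

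*Split plans.* Fix a deterministic split plan with budget $k\le m^2$, and regard its budget as $k$ numbered tokens. Each observation spends one token and passes the others to the two sub-segments, in the prescribed numbers and by a fixed rule.

The *path* of a token is the sequence of observations made in segments that hold it. A path is itself a conditional plan. It has at most $k$ observations, and its segments are nested.

Say that a path *hits* a block when it first observes a variable of that block's target. Call the hit *blind* if the path's earlier answers in that block were all *before* or all *after*, including the case of no answers.

Fix the contents of the other blocks. If every query in this block is answered *before*, the path visits a fixed set of at most $k$ slots. The same holds for *after*. A blind hit requires the target to lie in one of these two sets, so it has probability at most $2k/(2m^3)\le1/m$. The expected number of blind hits is thus at most 1.

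At a hit that is not blind, the path has already observed variables of the block on both sides of the target. Its segment then lies inside the block, and it hits no further block. There is at most one such hit, so a path hits at most 2 blocks in expectation.

Whether a block is hit is independent of whether its target is active. A path therefore observes a variable of an active target with probability at most $2/m$. Every observation lies on the path of the token it spends. So the plan observes at most $2k/m$ variables of active targets in expectation. Each is a fresh fair bit, which gives $G(\pi)\le k/m$. □

**Proof of Proposition 2.** We prove the following by induction on $k\le B$. If a deterministic plan on $\tau$ makes at most $k$ observations, and $b$ in expectation, then its value is at most $W(\tau,\lfloor2b\rfloor,k)$. This suffices because $W$ is nondecreasing in the allowance.

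The claim is clear if the plan stops at once. Otherwise, let $X_j$ be its first observation. Condition on $X_j$ and on the entire interior of $\tau_2$. The interior of $\tau_1$ still has law $P(\cdot\mid\tau_1)$, and the observations made there form a deterministic plan $\pi_1$ with at most $k-1$ observations. Let $b_1$ be its expected number of observations. Both $\pi_1$ and $b_1$ depend on the values we conditioned on. Define $\pi_2$ and $b_2$ symmetrically.

We have $\mathbb E[b_1+b_2]=b-1$. By (1), the value of the plan is $g(\tau,j)+\mathbb E[G(\pi_1)+G(\pi_2)]$. Put $\ell_s=\lfloor2b_s\rfloor\in\{0,\dots,2B\}$. Then

$$\mathbb E[\ell_1+\ell_2]\le2b-2\le\lfloor2b\rfloor-1,$$

so the conditional law of $(\ell_1,\ell_2)$ given $X_j$ is feasible in (3). By induction, $G(\pi_s)\le W(\tau_s,\ell_s,k-1)$, and the claim follows. □

**Proof of Theorem 3.** *Running time.* There are $O(n^2d^2)$ segments. Their total interior rewards take $O(n^3d^2)$ evaluations. All conditional probabilities and gains take $O(n^3d^3)$ operations.

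Fix $\tau$, $k$ and $j$. Only the marginal laws of $\ell_1$ and $\ell_2$ given $X_j$ matter in (3). For each side $s$ and each value $x$ of $X_j$, the best value at a given mean allowance is the upper concave envelope of $W(\tau_s,\cdot,k-1)$. Regard a linear piece of width $w$ as a divisible item of weight $P(x\mid\tau)\,w$, whose value per unit weight is its slope.

The inner maximum is then a fractional knapsack problem with $O(dB)$ items and capacity $\ell-1$. One sort by slope solves it for all $\ell$. There are $O(n^3d^2B)$ triples $(\tau,k,j)$, which gives the stated bound.

*The number of observations in a call.* Consider Algorithm 1 without halting. Let $T$ be the number of observations made by a call on $(\tau,\ell,k)$, including its recursive calls. Induction gives $\mathbb ET\le\ell$, which proves the bound of $2B$ in expectation.

For a tail bound, put

$$\lambda=\log_2(n+1),\qquad z=1+\frac1{12B\lambda},\qquad u(\tau)=\frac{(1+1/\lambda)^{\log_2|\tau|}}{6B\lambda}.$$

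Then $u(\tau)\ge2(z-1)$. Since $(1+1/\lambda)^\lambda<3$, we also have $u(\tau)\ell\le1/\lambda\le1$ for all $\ell\le2B$. We claim that

$$\mathbb E\,z^T\le1+u(\tau)\,\ell.\tag{4}$$

This holds for a call that returns at once. Otherwise, label the sub-segments so that $\tau_2$ is the shorter, and write $u,u_1,u_2$ for $u(\tau),u(\tau_1),u(\tau_2)$. We have $u_1\le u$. We also have $(1+1/\lambda)u_2\le u$, because $|\tau_2|\le|\tau|/2$.

Given $X_j$ and the allowances, the two recursive calls are independent. By induction on $k$, the conditional expectation of $z^{T-1}$ is at most

$$(1+u_1\ell_1)(1+u_2\ell_2)=1+u_1\ell_1+(1+u_1\ell_1)u_2\ell_2\le1+u(\ell_1+\ell_2).$$

Therefore

$$\mathbb Ez^T\le z\big(1+u(\ell-1)\big)\le1+u(\ell-1)+2(z-1)\le1+u\ell,$$

which proves (4).

*The effect of halting.* Without halting, the expected sum of gains is $W(\tau_0,2B,B)$. Identify each call by its position in the binary recursion tree. Fix a position, and condition on the arguments of all calls on the path to it and of their siblings. This determines whether an observation is made at that position, and its gain. The sibling calls concern disjoint segments and use their own randomness. They remain independent, and each satisfies (4).

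The observation is preceded by at most $B-1$ ancestors. It is also preceded by the observations of the sibling call at each step where the path takes the shorter segment. There are at most $\lambda$ such steps. The total number $T'$ of observations in these sibling calls thus satisfies $\mathbb Ez^{T'}\le(1+1/\lambda)^\lambda\le e$.

Since $\ln z\ge1/(13B\lambda)$, Markov's inequality gives

$$P\big(T'>13B\lambda\ln(e/\varepsilon)\big)\le\varepsilon.$$

So the observation is made before halting with conditional probability at least $1-\varepsilon$. Gains are nonnegative. Summing over positions and using (1) gives $G(\pi)\ge(1-\varepsilon)W(\tau_0,2B,B)$, and Proposition 2 completes the proof. □

**Proof of Lemma 7.** Put $L=M^3$ and $B=3m+2L+1$. For $1\le t\le3m$, put $w_t=3B(3m+1-t)$. The $t$-th opening is called *step* $t$.

*Construction.* A *corridor* is a row of rare cells in which each cell after the first has the previous cell as parent, with key 0. We attach a corridor to a neighboring cell by making that cell the parent of the corridor's first cell. We use corridors in two ways.

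- A *timed cell* with deadline $t$ and bonus $v$ is a rare cell with prize 0. Attached to its left with key 1 is a corridor of $B-t$ cells, called its *fuse*. The last cell of the fuse has prize $v/\delta$, and the others have prize 0.
- The *track* of a literal $\nu$ is a corridor of $B$ cells. For $k\ge1$, its first $k$ cells have total prize $2k-2+\mathbf 1[\nu\in C_{k\bmod M}]$. Each single prize lies between 0 and 3.

For each $i\le m$, we create the following cells.

| Cell | Type | Deadline | Bonus | Attached to its right |
|---|---|---|---|---|
| $x_i$ | timed | $3i-2$ | $w_{3i-2}$ | track of $x_i$, key 0 |
| $\bar x_i$ | timed | $3i-2$ | $w_{3i-2}$ | track of $\bar x_i$, key 0 |
| $y_i$ | coin, prize 0 | $3i-1$ | none | track of $y_i$, key 1 |
| $f_i$ | timed | $3i$ | $w_{3i}+4w_{3i-1}$ | nothing |
| $\bar y_i$ | timed | $3i$ | $w_{3i}$ | track of $\bar y_i$, key 0 |

The cell $f_i$ lies immediately to the left of $y_i$ and has $y_i$ as parent, with key 1. The other four cells have no parent. The deadline of $y_i$ is used only in the analysis.

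We add $L$ *delay pairs*. Each consists of a coin and a rare child with key 1, both with prize 3. Finally, we add $B$ fillers. Every connected group of cells is a path, so the groups can be placed one after another on a line.

Let $D$ be the number of delay coins whose bit is 1, and put $K=L+1-D\ge1$. Then $B=3m+(L+D)+K$. Define

$$V^*=\sum_{t=1}^{3m}w_t+\mathbb E\big[3(L+D)+2K-1\big].$$

We call the prizes outside the fuses *small*. Any run collects at most $3B$ in small prizes.

*Every clause is likely to be tested.* For an $M$-th root of unity $\omega\ne1$,

$$|3/4+\omega/4|^2=1-\tfrac38(1-\operatorname{Re}\omega)\le1-3/M^2.$$

Hence $|\mathbb E\,\omega^D|\le e^{-3M/2}$. By Fourier inversion, every residue $a$ satisfies

$$P(K\equiv a \bmod M)\ge\frac1M-e^{-3M/2}\ge\frac1{2M}.\tag{5}$$

*Yes-instances.* Use the following plan.

1. For $i=1,\dots,m$, open $x_i$ or $\bar x_i$ as the winning strategy prescribes, and then open $y_i$. Next open $f_i$ if the coin shows 1, and $\bar y_i$ otherwise.
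2. Open all delay coins and their $D$ legal children.
3. Open $K$ cells of the track of a true literal in $C_{K\bmod M}$.

If a timed cell shows 1, abandon this schedule and follow its fuse. If any other rare cell shows 1, stop.

With probability at least $1-N\delta$, all rare bits are 0. The plan then collects $3(L+D)+2K-1$. In this run every timed cell that is opened is opened at its deadline. The bonuses of these cells sum to $\sum_tw_t$ on average over the coins, since $f_i$ is opened with probability $1/4$.

For a given timed cell, with probability at least $\delta(1-N\delta)$ its bit is the only rare bit equal to 1. In that event, the plan opens the cell exactly when it would in the all-zero run, and then collects its bonus divided by $\delta$. These events are disjoint from each other and from the all-zero event, and they are independent of the coins. Prizes are nonnegative, so $V\ge(1-N\delta)V^*$.

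*No-instances.* Fix a deterministic legal plan. A cell with deadline $t$ is *on time* if it is opened at step $t$ or earlier. A fuse prize can be collected only if its timed cell is on time and shows 1. Whether a cell is on time is independent of its own bit. So the expected prize from a fuse is at most the bonus times the probability that its timed cell is on time.

Give the plan a *credit* $w_t$ for each cell with deadline $t$ that is on time. Charge it a *fine* of $4w_{3i-1}$ if $y_i$ is on time and shows 1, but $f_i$ is not on time. The cell $f_i$ can be on time only if $y_i$ is on time and shows 1. Hence

$$4w_{3i-1}P(f_i\text{ on time})=w_{3i-1}P(y_i\text{ on time})-\mathbb E[\text{fine }i].$$

It follows that the expected fuse prizes are at most the expected credits minus the expected fines. It suffices to bound the expected *score*, defined as credits minus fines plus small prizes.

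Each run defines an assignment. Set the variable $y_i$ to the bit of its coin. Set $x_i=1$ if every step $t\le3i-2$ opens a cell with deadline $t$, and step $3i-2$ opens the cell $x_i$. Otherwise set $x_i=0$.

The value of $x_i$ depends only on $y_1,\dots,y_{i-1}$ and on rare bits. The assignment therefore comes from a randomized strategy in the game of Section 5.1, and it is independent of $D$. Let $\chi$ indicate that it satisfies $C_{K\bmod M}$. By (5), $P(\chi=0)\ge1/(4M)$. It remains to show that every run satisfies

$$\text{score}\le\sum_tw_t+3(L+D)+2K-2+\chi.\tag{6}$$

Call a run *punctual* if it pays no fine and every step $t\le3m$ opens a cell with deadline $t$. Step $t\le3m$ earns credit $w_t$ if it opens such a cell, and at most $w_t-3B$ otherwise. Later steps earn no credit, and every fine exceeds $3B$. A run that is not punctual thus has score at most $\sum_tw_t$, which implies (6).

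A punctual run has credit $\sum_tw_t$ and collects no small prize in its first $3m$ steps. At step $3i$ it opens $\bar y_i$ exactly when $y_i=0$. So after step $3m$, only tracks of true literals can be entered without first opening another cell.

At most $L+D$ delay cells can be opened legally. Suppose that the run opens $L+D-s$ of them, where $s\ge0$. It then opens at most $K+s$ track cells. Opening $k\ge1$ cells spread over $r\ge1$ tracks yields at most $2k-r$. There are two cases.

- If $s\ge1$, the small prizes total at most $3(L+D-s)+2(K+s)-1\le3(L+D)+2K-2$.
- If $s=0$, the tracks yield at most $2K-2$ unless the run opens $K$ cells of a single track. In that case no step is left for any other cell, so the track belongs to a true literal. It yields at most $2K-2+\chi$.

This proves (6). Taking expectations gives $V\le V^*-1/(4M)$. □

**Proof of Lemma 8.** Each standard loss is concave, vanishes at 0 and 1, and satisfies $h(p)\le2\sqrt p$ and $h(1/4)\ge3/16$. On $(0,1/3]$ it is smooth, with $1/3\le h'(p)\le1/p$ and $|h''(p)|\le3/p$. Concavity and the square-root bound give

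$$\frac1{114c^2}\le\delta\le\frac1{4c}.\tag{7}$$

We write $O^*(x)$ for a quantity whose absolute value is at most $x$ times a fixed polynomial in $N,c,\rho$, uniformly over outcomes and plans. All estimates hold once $1/\alpha$ exceeds another such polynomial.

*Construction.* Let $P_0$ be the product law of the bits in the gated search instance, and let $p_j=P_0(Z_j=1)$. Put $c_j=1$ for coins and $c_j=c$ for rare cells, so that $c_jh(p_j)=h(1/4)$ for every $j$. Define

$$s_j=c_jh'(p_j),\qquad\xi_j=\frac{Z_j-p_j}{p_j(1-p_j)},\qquad\Lambda=\rho/\delta.$$

Under $P_0$, the variable $\xi_j$ has mean 0 and covariance 1 with $Z_j$. Its positive and negative parts both have mean 1.

If cell $j$ has no parent, put $a_j=r_j/s_j$. If it has parent $i$ and key $b$, put

$$q_j=P_0(Z_i=b),\qquad a_j=\frac{r_j-\Lambda}{s_j},\qquad\kappa_{ij}=\kappa_{ji}=\frac{(2b-1)\,q_j\Lambda}{s_j}.$$

Here $q_j\le1-\delta$. Also $s_i\le s_j$, because $j$ is rare and $h'$ is nonincreasing. All other $\kappa_{ij}$ are 0. By (7), all these quantities are $O^*(1)$.

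Define a Markov chain on the bits by

$$P(Z_j=1\mid Z_{j-1})=p_j+\alpha\big(a_j+\kappa_{j-1,j}\,\xi_{j-1}\big),$$

omitting the last term for $j=1$. Round each probability to a multiple of $\alpha^2$, with error at most $\alpha^2$. This requires $\delta$ only to inverse-polynomial accuracy, which bisection provides.

Finally, replace each $Z_j$ by $c_j$ consecutive identical copies. The result is a binary chain in which every variable has loss $h$. Observing any copy of $Z_j$ corresponds to opening cell $j$, legally or not.

*First-order expansion.* The transition probability to $z_j$ equals $P_0(z_j)\big(1+\alpha\xi_j(a_j+\kappa_{j-1,j}\xi_{j-1})+O^*(\alpha^2)\big)$. Multiplying over $j$ gives, for every $\mathbf z$,

$$P(\mathbf z)=P_0(\mathbf z)\big(1+\alpha\Phi(\mathbf z)+O^*(\alpha^2)\big),\qquad\Phi=\sum_ja_j\xi_j+\sum_{j\ge2}\kappa_{j-1,j}\,\xi_{j-1}\xi_j.\tag{8}$$

The error in (8) is relative, so we may condition on any observed values $\mathbf z_A$, however unlikely. For $j\notin A$, the first-order term of the posterior is the conditional covariance of $Z_j$ and $\Phi$ under $P_0$. Thus

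$$P(Z_j=1\mid\mathbf z_A)=p_j+\alpha\Big(a_j+\sum_{i\in A}\kappa_{ij}\xi_i\Big)+O^*(\alpha^2).\tag{9}$$

Opening $j$ removes the loss $c_jh(P(Z_j=1\mid\mathbf z_A))$ of its own copies. For every other unopened cell, the posterior changes by an amount with mean zero. By (9), this change is $O^*(\alpha)$, and the posterior stays in $[\delta/2,1/3]$. Taylor's theorem then shows that the expected loss of that cell changes by $O^*(\alpha^2)$. The gain of opening $j$ is therefore

$$h(1/4)+\alpha\gamma_j+O^*(\alpha^2),\qquad\text{where }\gamma_j=s_j\Big(a_j+\sum_{i\in A}\kappa_{ij}\xi_i\Big).$$

Gains are nonnegative, and a second copy of a known bit reveals nothing. We may thus restrict attention to plans that open exactly $B$ distinct cells. By (8), replacing $P$ by $P_0$ changes the expectation of $\sum\gamma_j$ by $O^*(\alpha)$. Equation (1) now gives

$$\mathrm{OPT}(B)=B\,h(1/4)+\alpha\Gamma+O^*(\alpha^2),$$

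where $\Gamma$ is the maximum of $\mathbb E_0\sum_{j\text{ opened}}\gamma_j$ over all such plans, legal or not. It remains to show that $\Gamma=V$.

*Illegal openings do not pay.* Split $\gamma_j$ into two parts. Its *own term* consists of $s_ja_j$ and the term of its parent, if that parent is open. Its *back terms* are $s_j\kappa_{jl}\xi_l$, one for each child $l$ that is already open.

Suppose that $j$ has an open parent $i$. Then $s_j\kappa_{ij}\xi_i$ equals $\Lambda$ if $Z_i$ is the key, and is negative otherwise. So the own term equals $r_j$ for a legal opening, and is at most $r_j-\Lambda$ for an illegal one. A legal plan has no back terms, and can be padded with fillers. Hence $\Gamma\ge V$.

A back term from $l$ occurs only if $l$ was opened before its parent $j$, and hence illegally. Bound the term by its positive part, and charge it to the opening of $l$. Given the history before that opening, the charge has expectation

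$$s_j|\kappa_{jl}|=(s_j/s_l)\,q_l\Lambda\le(1-\delta)\Lambda.$$

Each illegal opening thus incurs a net expected cost of at least $\delta\Lambda=\rho$. For every plan,

$$\mathbb E_0\sum_{j\text{ opened}}\gamma_j\ \le\ \mathbb E_0\sum_{j\text{ opened}}r_j\ -\ \rho\,P_0(\text{some opening is illegal}).$$

Stopping just before the first illegal opening yields a legal plan. It forfeits at most $\rho$, and only on runs that contain an illegal opening. The right-hand side is therefore at most $V$. □

**Proof of Theorem 5.** For membership, evaluate the Bellman recursion over histories depth first, using (1). Its depth is at most $n$. Only polynomially many different numbers $P(x_j\mid\tau)$ and $g(\tau,j)$ occur.

For classification error and mean-squared error, these numbers are rationals with a common denominator $\Delta$ of polynomial length. Every value with $k$ observations remaining is then a multiple of $\Delta^{-k}$, so polynomial space suffices. For entropy, first approximate each gain to within $n^{-C-1}/2$. This changes the value of every plan by at most $n^{-C}/2$.

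For hardness, apply Lemma 7 to $\phi$. Put $c=\lceil2MNV^*\rceil$, and define $\delta$ as in Lemma 8. By (7), $N\delta V^*\le1/(8M)$, and the total prize is polynomially bounded. Hence $V\ge V^*-1/(8M)$ for yes-instances, and $V\le V^*-1/(4M)$ for no-instances.

Apply Lemma 8 with a polynomially bounded integer $1/\alpha\ge32MQ$. Then $\mathrm{OPT}(B)$ lies above

$$B\,h(1/4)+\alpha\Big(V^*-\frac3{16M}\Big)$$

for yes-instances and below it for no-instances, in both cases by at least $\alpha/(32M)$. Let $\theta$ be a rational within $\alpha/(64M)$ of this number. Since $n\ge\max\{m,M\}\ge2$, we have $\alpha/(64M)\ge n^{-C}$ for a constant $C$. Fact 4 completes the proof. □

**Proof of Corollary 6.** The first statement follows from Theorem 5, because $0\le\mathrm{OPT}(B)\le n$.

For the others, suppose that we can execute a plan. We can sample the chain, run the plan and evaluate its final loss, which lies in $[0,n]$. By Hoeffding's inequality, polynomially many runs estimate the plan's value to within $n^{-C}/2$ with high probability. Applied to an optimal plan, this decides the problem of Theorem 5 in **BPP**.

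For the third statement, the prover supplies a circuit. The verifier estimates its value in the same way, stopping it after $B$ observations or at any invalid output. If $\mathrm{OPT}(B)\ge\theta+n^{-C}$, the circuit of an optimal plan has at least that value. If $\mathrm{OPT}(B)\le\theta-n^{-C}$, no circuit has a larger value. The problem is then in **MA**. □
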